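# Sharp Misspecification Thresholds for Zero-Sum Markov Games with Structured Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum Markov games with factored independent or single-controller transitions, a player can achieve $\tilde O(\sqrt K)$ regret over $K$ episodes against an adversarial opponent. Qiu et al. (2021) prove this using an oracle for the opponent's past policies, and remark that an entrywise error $\varrho$ in either structure should cost a bias term. We determine how much error can be tolerated by proving lower bounds and matching upper bounds. With $S$ states, horizon $H$ and no oracle, the players of a factored game and the non-controller keep the square-root rate, with polynomial constants, exactly as long as $\varrho SH$ is at most logarithmic in the size of the game. Beyond this point their optimal regret exponent jumps to $1$. The controller loses the rate at an error $S$ times smaller and then degrades continuously: for $\varrho H=S^{-\gamma}$ with $1\le\gamma\le2$, its exponent is exactly $1/\gamma$. Given $K^\beta$ oracle calls, each exponent $\alpha$ becomes exactly $\beta/2+(1-\beta)\alpha$. Finally, any learner that updates a Markov policy deterministically, as fictitious play policy optimization does, has linear worst-case regret for every $\varrho>0$.

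## 1 Introduction

Competing with the best fixed policy in hindsight is hard in general Markov games, because the opponent changes the dynamics as well as the rewards. Qiu et al. (2021) obtain $\tilde O(\sqrt K)$ regret by policy optimization under two assumptions. The first is structural: either each player drives its own component of the state, or one player drives the whole state. The second, taken from fictitious play, is that an oracle reveals the opponent's policy after every episode. In a remark on misspecification, they suggest that if the structure holds only up to an entrywise error $\varrho$, the regret acquires a bias term that is small when $\varrho$ is small.

Statistically, either assumption can be dropped as long as the other is kept. With exact structure, algorithms for adversarial rewards need no oracle (Jin et al., 2020). With the oracle, a randomized learner needs no structure (Liu et al., 2022). With neither, the regret can stay linear for exponentially many episodes (Liu et al., 2022). These results leave open the question raised by the remark:

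> *How much error in the transition structure is compatible with $\sqrt K$ regret, and what is the best rate beyond that point?*

We answer it for both structures, both players, and every polynomial budget of oracle calls. Write $\varrho H=S^{-\gamma}$, and let the other sizes be polynomial in $S$. Without the oracle, the best exponent $\alpha$ in a regret bound $\mathrm{poly}(S)\,K^\alpha$ is as follows.

| Learner | $\gamma\ge2$ | $1<\gamma<2$ | $\gamma<1$ |
|---|---|---|---|
| Either player of a factored game | $1/2$ | $1/2$ | $1$ |
| Non-controller | $1/2$ | $1/2$ | $1$ |
| Controller | $1/2$ | $1/\gamma$ | $1$ |

The two players of an exact single-controller game have the same regret bound in Qiu et al. (2021). Misspecification separates them, and the controller is the more fragile one. For example, take $H=S$ and $\varrho=S^{-5/2}$. The law of an entire episode is then within $S^{-1/2}$, in total variation, of its law in an exact single-controller game. Nevertheless, the controller's optimal exponent is $2/3$, while the non-controller's is $1/2$.

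We also locate the thresholds for the square-root rate up to constant factors. They are $\varrho\asymp\log N/(S^2H)$ for the controller and $\varrho\asymp\log N/(SH)$ in the other cases, where $N$ is the size of the game. Above them, no budget of $K^\beta$ oracle calls with $\beta<1$ restores the rate. These lower bounds hold even if the game is known, the opponent is oblivious, and the learner uses history-dependent policies. The upper bounds hold for unknown games and adaptive opponents.

Finally, we show that the anticipated bias is unavoidable for the algorithms of Qiu et al. (2021) in their own protocol. Every deterministic rule for updating a Markov policy has regret $\Omega(\min\{1,\varrho SH\}HK)$.

## 2 Related Work

When the opponent's influence on the transitions is unrestricted, Tian et al. (2021) and Liu et al. (2022) prove lower bounds that are exponential in $H$. The latter allow observed opponent actions and build on the latent MDP instance of Kwon et al. (2021). They also obtain $\tilde O(\sqrt K)$ regret when all policies are revealed, which is the endpoint $\beta=1$ of our results. Wang et al. (2026) obtain the rate $\sqrt{(SA)^HK}$ for adversarial transitions and history-dependent comparators. Our hard instances adapt the combination locks of this literature. The additional task is to build them from perturbations of size $\varrho$ with the optimal trade-off between the number of keys and the probability of opening the lock. The change of measure follows Auer et al. (2002) and, for the oracle budget, Cesa-Bianchi et al. (2005).

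For transitions close to a fixed kernel, Jin et al. (2023) prove regret $\tilde O(\sqrt K+C^{\mathsf P})$, where $C^{\mathsf P}$ is the total $\ell_1$ deviation. They do not need the opponent's actions, but in our setting $C^{\mathsf P}$ can be of order $\varrho SHK$. Schlisselberg et al. (2026) allow arbitrary transitions at a fixed set of $\Lambda$ steps and obtain regret exponential in $\Lambda$. In our setting every step may be perturbed.

Our upper bound uses exponential weights over policies with optimistic evaluation, as in Liu et al. (2022), and importance weights as in EXP4 (Auer et al., 2002). Its damped update is in the spirit of implicit exploration (Neu, 2015). The factorization of trajectory weights is closest to the conditioned occupancy measures of Schlisselberg et al. (2026). We condition on a random set of steps, produced by a Doeblin-type splitting of the kernel, and we record the opponent's actions instead of the learner's.

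## 3 Background and Preliminaries

### 3.1 Notations and Setups

An episodic Markov game (MG) has $S$ states, a fixed initial state $s_1$, horizon $H\ge2$, transitions $P_h(s'|s,a,b)$ and mean rewards $r_h(s,a,b)$. Observed rewards lie in $[0,1]$. The *learner* chooses $a$ among $A\ge2$ actions and maximizes, and the *opponent* chooses $b$ among $B\ge2$ actions. A minimizing learner is covered by replacing $r$ with $1-r$. We write $V^{\mu,\nu}$ for the expected total reward under policies $\mu,\nu$, and set
$$N=SABH,\qquad \iota=\log(4NK),\qquad \Gamma=SH^2\sqrt{SAB\iota}.$$

**Fictitious Play with a Budget.** In episode $k$ the opponent picks a Markov policy $\nu^k$, which may depend on all earlier episodes. Simultaneously, the learner picks $\mu^k$, possibly using fresh private randomness. The learner observes the states, both players' actions and the rewards along the trajectory. It may then call an oracle that reveals $\nu^k$. It has *budget* $Q\in[0,K]$ if its expected number of calls is always at most $Q$. The protocol of Qiu et al. (2021) has $Q=K$.

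**Regret.** With the maximum taken over Markov policies, let
$$\mathrm{Regret}(K)=\max_\mu\sum_{k=1}^K\big(V^{\mu,\nu^k}-V^{\mu^k,\nu^k}\big).$$
For a class $\mathsf X$ of games, $R_{\mathsf X}(K,Q)$ is the infimum over learners with budget $Q$ of the worst-case expected regret. The learner knows $K$, $Q$ and the parameters of the class, but not $P$ or $r$.

### 3.2 Misspecified Transition Models

We use the entrywise error $\varrho>0$ proposed by Qiu et al. (2021), and write
$$\lambda=\varrho SH.$$
Each inequality below must hold for all arguments, for some unknown reference kernels.

**Nearly Factored Transition.** In class $\mathsf F$, states are pairs $s=(s^1,s^2)$, with $S=S_1S_2$, and
$$\big|P_h(s'|s,a,b)-P^1_h(s'^1|s^1,a)\,P^2_h(s'^2|s^2,b)\big|\le\varrho .$$
As in the exact model, the comparator $\mu$ depends only on $s^1$ and the opponent's policies depend only on $s^2$.

**Nearly Single-Controller Transition.** The learner is the controller in class $\mathsf C$ and the non-controller in class $\mathsf{NC}$:
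$$\mathsf C:\ |P_h(s'|s,a,b)-P^0_h(s'|s,a)|\le\varrho,\qquad \mathsf{NC}:\ |P_h(s'|s,a,b)-P^0_h(s'|s,b)|\le\varrho .$$

The *view* $y(s)$ is the part of the state on which the opponent's policy depends. Thus $y(s)=s^2$ in $\mathsf F$. In the other two classes $y(s)=s$, and we put $S_1=1$ and $S_2=S$. We assume $S\ge17$ and $S_2\ge7$.

Let $\Pi$ be the set of deterministic comparator policies, so that $\log|\Pi|\le SH\iota$. The value is affine in each action distribution of $\mu$, so the maximum in the regret is attained in $\Pi$.

**Rates.** For fixed sizes, $\sqrt K$ regret is always possible with an exponentially large constant. We therefore compare rates under polynomial constants. A *regime* is a sequence of parameter tuples (sizes and $\varrho$) with $N\to\infty$ and $H/\log^2N\to\infty$. Fix a regime and $\beta\in[0,1]$.

- The *exponent* $\alpha_{\mathsf X}(\beta)$ is the infimum of those $\alpha$ for which some constant $c$ gives $R_{\mathsf X}(K,K^\beta)\le N^cK^\alpha$ for all tuples and all $K$.
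- The *square-root rate holds* if some constant $c$ gives $R_{\mathsf X}(K,K^\beta)\le(N\log 3K)^c\sqrt K$ for all tuples and all $K$.

Our upper bounds depend on $Q$ only through $Q\vee1=\max\{Q,1\}$. Hence all statements for $\beta=0$ also hold with no oracle at all.

## 4 MG with Nearly Factored Transition

We first describe the algorithm that shows our lower bounds to be tight. It is stated in a form that also covers Section 5.

**Confidence Bounds.** Let $\ell=1-r$. Before each episode, form the empirical means $\hat P_h$ and $\hat\ell_h$, taken to be zero at unvisited triples. If $(s,a,b)$ has been visited $j$ times at step $h$, set $\epsilon_h(s,a,b)=\sqrt{\iota/(j\vee1)}$, and define
$$P^-=(\hat P-\epsilon)_+,\qquad P^+=\hat P+\epsilon,\qquad \ell^-=(\hat\ell-\epsilon)_+ .$$
The bounds are *valid* if $|\hat P-P|\le\epsilon$ and $|\hat\ell-\ell|\le\epsilon$ everywhere.

A *split* is a pair of nonnegative functions $U_h(s'|s,a)$ and $D_h(s'|s,a,b)$, computed from the data, such that
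$$P^-\le U+D\le P\quad\text{whenever the bounds are valid.}\tag{1}$$
Note that $U$ does not depend on $b$. For class $\mathsf F$ we take $U=0$ and $D=P^-$.

**Records.** A *record at step $h$* is a tuple
$$\zeta=\big(h,\ J,\ (y_t,b_t,y_{t+1})_{t\in J},\ y_h,\ b_h\big),\qquad J\subseteq\{1,\dots,h-1\}.$$
For a cutoff $d\ge0$, the record is *short* if $|J|<d$ and *long* otherwise. For an opponent policy $\nu$ and $\mu\in\Pi$, define
$$W^\nu(\zeta)=\prod_{t\in J\cup\{h\}}\nu_t(b_t|y_t),$$
$$X^\mu(\zeta)=\sum_{s_1,\dots,s_h}\ell^-_h(s_h,a_h,b_h)\prod_{t\in J}D_t(s_{t+1}|s_t,a_t,b_t)\prod_{t<h,\ t\notin J}U_t(s_{t+1}|s_t,a_t).$$
Here $a_t=\mu_t(s_t)$. The sum runs over state sequences that begin at the initial state and have the views specified by $\zeta$.

**Algorithm 1 (Optimistic Exponential Weights with Records).** The inputs are a split, a cutoff $d$ and a step size $\eta$. Let $\omega=Q/K$ if $Q\ge1$ and $\omega=0$ otherwise. Let $\pi^1$ be uniform on $\Pi$. In episode $k$:

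1. Compute the confidence bounds, the split, and $\bar X=\sum_\mu\pi^k(\mu)X^\mu$ from the earlier episodes.
2. Draw $\mu^k\sim\pi^k$ and play it.
3. Label each step $t<H$ independently: *plain* with probability $U_t/P_t^+$, *marked* with probability $D_t/P_t^+$, and *broken* otherwise. The ratios are evaluated at the observed transition. If they sum to more than one, which valid bounds exclude, the step is broken.
4. For every $h$ with no earlier broken step, *produce* the record $\zeta_h$ of the observed trajectory, where $J$ is the set of marked steps before $h$.
5. Call the oracle with probability $\omega$, and let $I$ be the indicator of the call. With the convention $0/0=0$, set
$$\hat L_k(\mu)=\sum_{h:\ \zeta_h\text{ produced and short}}\ell^-_h(s_h,a_h,b_h)\frac{X^\mu(\zeta_h)}{\bar X(\zeta_h)}+\frac I\omega\sum_{\zeta\text{ long}}W^{\nu^k}(\zeta)X^\mu(\zeta).$$
6. Update $\pi^{k+1}(\mu)\propto\pi^k(\mu)/(1+\eta\hat L_k(\mu))$.

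The algorithm enumerates $\Pi$ and is not computationally efficient.

### 4.1 Theoretical Results

Our minimax lower bounds are expressed through the function
$$\Psi(n,d,p)=\frac{Kp^d}{32\sqrt{1+Q+K(p/n)^d}}.$$

**Theorem 4.1.** For all integers $d,w\ge1$ with $d(w+1)<H$,
$$R_{\mathsf F}(K,Q)\ge\Psi\big(2,\ d,\ 1-e^{-\varrho Sw/10}\big).$$

**Theorem 4.2.** With suitable $d$ and $\eta$, Algorithm 1 gives
$$R_{\mathsf F}(K,Q)\le26\,\Gamma\min\Big\{e^{\lambda/2}\sqrt K,\ \frac{K}{\sqrt{Q\vee1}}\Big\}.$$

Together these bounds leave no intermediate phase.

**Corollary 4.3.** In any regime with $\varrho SH=O(\log N)$, the square-root rate holds without the oracle, and $\alpha_{\mathsf F}(\beta)=1/2$. In every other regime, $\alpha_{\mathsf F}(\beta)=1-\beta/2$.

The random draw in step 2 is essential. Say that a learner has *deterministic updates* if each $\mu^k$ is a Markov policy, possibly stochastic, determined by the earlier trajectories, rewards and opponent policies. All four algorithms of Qiu et al. (2021) have this form.

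**Theorem 4.4.** There is a game in $\mathsf F$ in which every learner with deterministic updates suffers
$$\mathrm{Regret}(K)\ge\min\{1,\lambda\}HK/720$$
against some opponent, even if the game is known and $Q=K$.

Replacing $P$ by its reference kernel changes any value by at most $\min\{1,\lambda\}H$. Such learners therefore pay a constant fraction of the largest possible modelling error per episode.

## 5 MG with Nearly Single-Controller Transition

**Algorithm for the Controller.** The controller can steer the view, so recording every step would make the importance weights exponentially large. We therefore run Algorithm 1 with the split
$$U_h(s'|s,a)=\Big(\max_bP^-_h(s'|s,a,b)-2\varrho\Big)_+,\qquad D_h=(P_h^--U_h)_+ .\tag{2}$$
Under valid bounds, a step is then marked with probability at most $2\varrho S$.

**Algorithm for the Non-Controller.** We run Algorithm 1 with $U=0$ and $D=P^-$.

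### 5.1 Theoretical Results

**Theorem 5.1.** Let $n=\lfloor(S-1)/4\rfloor$ and $m=\lceil\log_2n\rceil$. For all integers $d,w\ge1$ with $d(m+w)<H$,
$$R_{\mathsf C}(K,Q)\ge\Psi\big(n,\ d,\ 1-e^{-\varrho nw}\big).$$

**Theorem 5.2.** For every integer $d\ge0$, Algorithm 1 with the split (2) and a suitable $\eta$ gives
$$R_{\mathsf C}(K,Q)\le13\,\Gamma\Bigg[\sqrt K+\sqrt{K\sum_{0\le j<d}\frac{(2\lambda S)^j}{j!}}+\frac K{\sqrt{Q\vee1}}\cdot\frac{(2\lambda)^d}{d!}\Bigg].$$
In particular, letting $d\to\infty$ gives $R_{\mathsf C}(K,0)\le26\,\Gamma e^{\lambda S}\sqrt K$.

The following consequence is our main result.

**Corollary 5.3.**

(i) In any regime and for any $\beta<1$, the square-root rate holds for the controller if and only if $\varrho S^2H=O(\log N)$.

(ii) In a regime with $\log N=O(\log S)$ and $\varrho H=S^{-\gamma+o(1)}$, let $\bar\gamma=\min\{2,\max\{1,\gamma\}\}$. Then for every $\beta\in[0,1]$,
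$$\alpha_{\mathsf C}(\beta)=\frac\beta2+\frac{1-\beta}{\bar\gamma}.$$

Informally, a correlation in the opponent's play that matters only after $d$ perturbed transitions is worth about $\lambda^d$ per episode. The controller has about $S^d$ ways to choose the states at which these transitions occur. Finding the right one takes $K\approx(S/\lambda)^d=S^{\gamma d}$ episodes and costs regret $S^d=K^{1/\gamma}$. The non-controller has no such free choices.

**Theorem 5.4.** Theorems 4.1 and 4.2 and Corollary 4.3 hold verbatim for $\mathsf{NC}$. Theorem 4.4 holds for both $\mathsf{NC}$ and $\mathsf C$.

## 6 Theoretical Analysis

We prove each part of Theorem 5.4 together with the statement that it extends. In all constructions, unspecified transitions are self-loops, unspecified rewards are zero, and surplus actions copy an existing action. In class $\mathsf F$, the component $s^1$ is redrawn uniformly and independently at every step, so it suffices to describe the view.

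### 6.1 Proofs of Theorems 4.1 and 5.1

Let $\mathcal X=\{0,\dots,n-1\}$. An *$(n,d,p)$-lock* is a game together with opponent policies $\nu_{\theta,\sigma}$, indexed by signs $\theta_{i,x}$ ($1\le i\le d$, $x\in\mathcal X$) and a sign $\sigma$. Against each $\nu_{\theta,\sigma}$ an episode consists of at most $d$ rounds, and the following hold for every history-dependent learner policy.

- **(L1)** Each round is passed with probability $p$, conditionally on $(\theta,\sigma)$ and the earlier rounds. In round $i$ the learner selects at most one index $x_i$, and exactly one if it passes. It is shown $\theta_{i,x_i}$. A failure ends the rounds and gives total reward $0$. After $d$ passes the learner is shown $\sigma$ and receives total reward $(1+\sigma\prod_i\theta_{i,x_i})/2$.
- **(L2)** The probability of a trajectory depends on $(\theta,\sigma)$ only through the signs shown in it.
- **(L3)** For each $z\in\mathcal X^d$, some comparator $\mu_z\in\Pi$ selects only $z_i$ in round $i$.

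By Lemma A.1, a lock with $n\ge2$ forces expected regret at least $\Psi(n,d,p)$. It remains to build locks within the classes. We use actions $a\in\{0,1\}$ and $b\in\{\pm1\}$. The opponent plays $+1$ unless stated otherwise.

*Classes $\mathsf F$ and $\mathsf{NC}$.* Put
$$g=\lfloor(S_2-3)/4\rfloor\ge S_2/10,\qquad \kappa=1-e^{-\varrho S/10}\le\varrho S_1g.\tag{3}$$
We use $4g+3$ views: a dead view $\bot$, two waiting views $u\in\{\pm1\}$, and passed views $(x,u,j)\in\{0,1\}\times\{\pm1\}\times\{1,\dots,g\}$. The initial view is $u=+1$. Round $i$ has two stages.

1. There are $w$ waiting steps. From $u$, action $a$ leads to each of the $g$ views $(a,u,j)$ with probability $\kappa/g$. Otherwise the view remains $u$, except at the last waiting step, where it becomes $\bot$.
2. In one further step, $(x,u,j)$ moves to the waiting view $ub$. At $(x,u,j)$ the opponent plays $b=\theta_{i,x}$.

At step $d(w+1)+1$, in a waiting view $u$, the opponent plays $\sigma$ and the reward is $(1+ub)/2$.

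The selected index is the learner's action at the moment of passing, and $u$ stores the product of the signs shown so far. The policy $\mu_z$ plays $z_i$ throughout round $i$. This is a $(2,d,p)$-lock with $p=1-(1-\kappa)^w=1-e^{-\varrho Sw/10}$.

Take the kernel at $a=0$ as the reference. It has the required exact structure. By (3), changing $a$ changes each entry by at most $\kappa/(gS_1)\le\varrho$.

*Class $\mathsf C$.* Now put $\kappa=1-e^{-\varrho n}\le\varrho n$. We use $4n+1$ states: $\bot$ and the triples $(e,x,u)\in\{\text{wait},\text{pass}\}\times\mathcal X\times\{\pm1\}$. The initial state is $(\text{pass},0,+1)$. Round $i$ has two stages.

1. There are $m$ selection steps. The first moves $(e,x,u)$ to $(\text{wait},a,u)$. Each later one replaces $x$ by $\min\{2x+a,n-1\}$. The resulting value is $x_i$.
2. There are $w$ waiting steps. At $(\text{wait},x,u)$ the opponent plays $b=\theta_{i,x}$. The state moves to each of the $n$ states $(\text{pass},x',ub)$ with probability $\kappa/n$. Otherwise it is unchanged, except at the last waiting step, where it becomes $\bot$.

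At step $d(m+w)+1$, in a passed state, the opponent plays $\sigma$ and the reward is $(1+ub)/2$.

The policy $\mu_z$ plays the binary digits of $z_i$ in the selection steps of round $i$. This is an $(n,d,1-e^{-\varrho nw})$-lock. Take the kernel at $b=+1$ as the reference. Changing $b$ changes each entry by at most $\kappa/n\le\varrho$. ∎

### 6.2 Proofs of Theorems 4.2 and 5.2

Suppose that constants $M$ and $T$ satisfy, under valid bounds and for all $h$, $\nu$ and $\mu\in\Pi$,
$$\sum_{\zeta\text{ short, at step }h}W^\nu(\zeta)\max_{\mu'\in\Pi}X^{\mu'}(\zeta)\le M,\qquad\sum_{\zeta\text{ long, at step }h}W^\nu(\zeta)X^\mu(\zeta)\le T.\tag{4}$$
Set $v=2H^2\big(M+KT^2/(Q\vee1)\big)$ and $\eta=\sqrt{2\log|\Pi|/(Kv)}$.

Let $L_k(\mu)=H-V^{\mu,\nu^k}$, and let $\mathbb E_k$ condition on the earlier episodes and on $\nu^k$. Let $\tau\le K$ be the number of episodes before the first one with invalid bounds. The event $\{k\le\tau\}$ is determined before episode $k$, and $\mu^k$ has law $\pi^k$ under $\mathbb E_k$. Hence $\mathbb E\,\mathrm{Regret}(K)$ is at most
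$$\underbrace{\mathbb E\sum_{k\le\tau}\langle\pi^k,L_k-\hat L_k\rangle}_{\text{(I)}}+\underbrace{\mathbb E\Big[\sum_{k\le\tau}\langle\pi^k,\hat L_k\rangle-\min_\mu\sum_{k\le\tau}L_k(\mu)\Big]}_{\text{(II)}}+\underbrace{HK\Pr(\tau<K)}_{\text{(III)}}.$$
Lemmas A.2(b) and A.4 give
$$\text{(I)}\le12\,\Gamma\sqrt K+KHT\,\mathbf 1\{Q<1\},\qquad\text{(III)}\le1.$$
Lemmas A.2(a), A.2(c) and A.5 give
$$\text{(II)}\le2\sqrt{2Kv\log|\Pi|}\le4H\sqrt{SH\iota}\,\Big(\sqrt{KM}+\frac{KT}{\sqrt{Q\vee1}}\Big).$$
Since $H\sqrt{SH\iota}\le\Gamma/S$, we conclude that
$$\mathbb E\,\mathrm{Regret}(K)\le13\,\Gamma\Big(\sqrt K+\frac{\sqrt{KM}}S+\frac{KT}{\sqrt{Q\vee1}}\Big).\tag{5}$$
For $\mathsf F$ and $\mathsf{NC}$, Lemma A.3 allows $(M,T)=(e^\lambda,0)$ with $d=H$, and $(M,T)=(0,1)$ with $d=0$. As $Q\le K$, this proves Theorem 4.2. For $\mathsf C$, substituting the values from Lemma B.1 into (5) proves Theorem 5.2. ∎

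### 6.3 Proofs of Corollaries 4.3 and 5.3

Fix a sufficiently late tuple of the regime and take $d=w=1$ in the lower bounds. Then $\Psi\ge p\sqrt K/(32\sqrt3)$ for all $K$, so every exponent is at least $1/2$. The upper bounds with $d=0$ show that every exponent is at most $1-\beta/2$. This settles $\beta=1$, so assume $\beta<1$.

*Corollary 4.3.* If $\lambda=O(\log N)$, apply Theorem 4.2. Otherwise pass to a subsequence with $\lambda/\log N\to\infty$. Fix $\xi>0$, define $t$ by $1-e^{-t}=2^{-\xi}$, and take
$$w=\lceil10t/(\varrho S)\rceil,\qquad d=\lfloor(H-1)/(w+1)\rfloor,\qquad K=\lceil2^{d/(1-\beta)}\rceil .$$
Since $w+1\le2+10tH/\lambda$, we have $d/\log N\to\infty$, and hence $N=K^{o(1)}$. Moreover, $p=1-e^{-\varrho Sw/10}$ satisfies $p^d\ge2^{-\xi d}\ge K^{-\xi}$ and $K(p/2)^d\le2K^\beta$. Theorem 4.1 gives regret at least $K^{1-\beta/2-\xi}/64$. Now let $\xi\to0$.

*Corollary 5.3(i).* Sufficiency follows from the last statement of Theorem 5.2. For necessity, pass to a subsequence with $\lambda S/\log N\to\infty$. In Theorem 5.1, take
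$$d=\big\lfloor\min\{\lambda S/400,\ H/(4m)\}\big\rfloor,\qquad w=\lfloor H/(2d)\rfloor\ge H/(4d).$$
Then $d(m+w)<H$ and $d/\log N\to\infty$.

Since $S\ge17$, we have $n\ge\max\{4,S/5\}$, so $\varrho n^2w\ge\lambda S/(100d)\ge4$. The inequality $1-e^{-x}\ge\frac12\min\{1,x\}$ then shows that $p=1-e^{-\varrho nw}$ satisfies $np\ge2$.

Take $K=\lceil(n/p)^{d/(1-\beta)}\rceil$, so that $1\le K^\beta\le K(p/n)^d$. We obtain
$$R_{\mathsf C}(K,K^\beta)\ge\frac{\sqrt{K(np)^d}}{32\sqrt3}\ge\frac{2^{d/2}\sqrt K}{56}.$$
Here $\log K=O(d\log S)=O(N)$, whereas $2^{d/2}$ outgrows every power of $N$. The square-root rate therefore fails.

*Corollary 5.3(ii), lower bound.* We may assume $\gamma<2$. Fix $d$, and take $w=\lfloor H/(2d)\rfloor$ and $K=\lceil S^{\bar\gamma d/(1-\beta)}\rceil$. Eventually $d(m+w)<H$, and $p=1-e^{-\varrho nw}=S^{1-\bar\gamma+o(1)}$. Therefore
$$K(p/n)^d=K^{\beta+o(1)},\qquad p^d=K^{(1-\beta)(1/\bar\gamma-1)+o(1)}.$$
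Theorem 5.1 gives $R_{\mathsf C}(K,K^\beta)\ge K^{\beta/2+(1-\beta)/\bar\gamma-o(1)}$.

For a constant $c_0$ depending only on the regime, $N\le S^{c_0}\le K^{c_0/d}$. A bound $N^cK^\alpha$ thus requires $\alpha+cc_0/d\ge\beta/2+(1-\beta)/\bar\gamma$. Let $d\to\infty$.

*Corollary 5.3(ii), upper bound.* We may assume $\gamma>1$. Fix $\gamma'\in(1,\bar\gamma)$. All but finitely many tuples satisfy $2\lambda\le S^{1-\gamma'}$. For these, take $d=\lceil(1-\beta)\log K/(\gamma'\log S)\rceil$. Then
$$(2\lambda S)^j\le K^{(1-\beta)(2/\gamma'-1)}\quad(j<d),\qquad(2\lambda)^d\le K^{(1-\beta)(1/\gamma'-1)}.$$
Theorem 5.2 gives regret $O(\Gamma K^{\beta/2+(1-\beta)/\gamma'})$. The finitely many other tuples are covered by the last statement of that theorem, after enlarging $c$. Let $\gamma'\uparrow\bar\gamma$. ∎

### 6.4 Proof of Theorem 4.4

Let $a,b\in\{0,1\}$ and $w=\lfloor H/2\rfloor$, and take $g,\kappa$ from (3). There is a start view, together with $g$ good views and $g$ bad views.

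In each of the first $w$ steps, the start view is left with probability $\kappa$. The destination is a uniform good view if $a=b$, and a uniform bad view otherwise. In steps $w+1,\dots,2w$, a good view pays $\mathbf 1\{a=b\}$. By (3), the kernel is entrywise within $\varrho$ of one that ignores both actions. The construction therefore works in each of the three classes.

Let $p=1-(1-\kappa)^w$, and let $\nu_b$ always play $b$. For a Markov policy $\mu$, let $f$ be the law of its action at the moment of leaving the start view, given that it leaves. Let $f'$ be the law of its action at a uniform step in $\{w+1,\dots,2w\}$ and a uniform state with a good view. Neither law depends on $b$, and
$$V^{\mu,\nu_b}=pw\,f(b)f'(b).$$
Since $f(0)f(1)f'(0)f'(1)\le1/16$, some $b$ gives $V^{\mu,\nu_b}\le pw/4$. The opponent can compute $\mu^k$ in advance, and it plays this $\nu_b$.

Against either $\nu_b$, the learner's two constant policies have average value $pw/2$. Hence $\mathrm{Regret}(K)\ge Kpw/4$. Finally, $w\ge H/3$ and $p\ge1-e^{-\lambda/30}\ge\min\{1,\lambda\}/60$. ∎

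## 7 Conclusion and Discussion

We have determined the entrywise error that factored and single-controller games can tolerate, the optimal regret exponent beyond it, and the value of a limited number of oracle calls. The controller has an intermediate phase that the other learners lack.

Our bounds match in their exponents and thresholds, but we have not optimized the polynomial factor $\Gamma$. The matching algorithm knows $\varrho$, observes the opponent's actions and takes exponential time. We do not determine the exponents when any of these resources is withdrawn.

## Appendix A: Proofs for Section 4

**Lemma A.1.** In an $(n,d,p)$-lock with $n\ge2$, every learner with budget $Q$ has expected regret at least $\Psi(n,d,p)$ against some oblivious opponent. The learner may know the game and use history-dependent policies.

*Proof.* Let $\delta=\frac14(1+Q+K(p/n)^d)^{-1/2}$, and put $\chi_z=\sigma\prod_i\theta_{i,z_i}$ for $z\in\mathcal X^d$. The opponent draws $(\theta,\sigma)$ independently in each episode. Under $\mathbb P_0$ the draw is uniform. Under $\mathbb P_z$ it has density $1+\delta\chi_z$ with respect to the uniform law. We regard $\mathbb P_0$ and $\mathbb P_z$ as laws of the learner's decisions and observations.

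Let $E_z$ be the event that an episode passes all rounds with selections $z$. This is exactly the event that the trajectory shows every factor of $\chi_z$. By (L2), under $\mathbb P_0$ the unshown signs remain independent and uniform given the trajectory. The likelihood ratio of one trajectory is therefore
$$\mathbb E_0[1+\delta\chi_z\mid\text{trajectory}]=1+\delta\chi_z\mathbf 1_{E_z}.\tag{6}$$

Let $f_z(\mu)$ be the probability of $E_z$ under policy $\mu$ and the uniform draw. By (L1) and (L3), $\sum_zf_z(\mu)=p^d$ and $f_z(\mu_z)=p^d$. Under the uniform draw, $\sigma$ is independent of everything that precedes its display. By (6), the expected reward of $\mu$ against opponent $z$ is thus
$$\frac{p^d}2+\delta\,\mathbb E_0\Big[\mathbf 1_{E_z}\chi_z\frac{1+\chi_z}2\Big]=\frac{p^d+\delta f_z(\mu)}2 .$$
Put $G_z=\sum_kf_z(\mu^k)\in[0,Kp^d]$. Comparing with $\mu_z$ gives
$$\mathbb E_z\,\mathrm{Regret}(K)\ge\frac\delta2\big(Kp^d-\mathbb E_zG_z\big).\tag{7}$$

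We may assume that an oracle call reveals all of $(\theta,\sigma)$. Given the past, the likelihood ratio of everything observed in one episode is then $1+u$, where
$$u=\delta\chi_z\mathbf 1\{E_z\text{ occurs or the oracle is called}\}.$$
A likelihood ratio has mean one, so $u$ has conditional mean zero under $\mathbb P_0$. Also, $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. The chain rule now gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\delta^2(Q+\mathbb E_0G_z).$$
The average of the right side over $z$ is $\delta^2(Q+K(p/n)^d)\le1/16$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_z$ is at most $1/4$.

The average of $\mathbb E_zG_z$ is consequently at most $Kp^d(n^{-d}+1/4)\le\frac34Kp^d$. By (7), some $z$ forces regret at least $\delta Kp^d/8=\Psi(n,d,p)$. ∎

**Lemma A.2.** Consider any split satisfying (1) and (4). If $k\le\tau$, then:

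(a) $\mathbb E_k\hat L_k(\mu)\le L_k(\mu)$ for all $\mu\in\Pi$;

(b) $\mathbb E_k\langle\pi^k,L_k-\hat L_k\rangle\le4SH\,\mathbb E_k\sum_h\epsilon_h(s_h,a_h,b_h)+HT\,\mathbf 1\{Q<1\}$;

(c) $\mathbb E_k\langle\pi^k,\hat L_k^2\rangle\le v$.

*Proof.* Write $\nu=\nu^k$ and $W=W^\nu$. Summing $WX^\mu$ over the records at step $h$ amounts to summing over all state sequences, all sets $J$ and all recorded opponent actions. Each transition then contributes
$$U+\sum_b\nu(b|y)D=\sum_b\nu(b|y)(U+D)\le\sum_b\nu(b|y)P.$$
Since $\ell^-\le\ell$, it follows that
$$\sum_{\zeta\text{ at step }h}W(\zeta)X^\mu(\zeta)\le\mathbb E^{\mu,\nu}\,\ell_h(s_h,a_h,b_h).\tag{8}$$

For a record $\zeta$ at step $h$, let
$$q(\zeta)=\mathbb E_k\big[\mathbf 1\{\zeta\text{ is produced}\}\,\ell^-_h(s_h,a_h,b_h)\big].$$
From $(s,a)$, the probability of a plain move to $s'$ is $\sum_b\nu(b|y(s))PU/P^+\le U$. The probability of a marked move to $s'$ with opponent action $b$ is $\nu(b|y(s))PD/P^+\le\nu(b|y(s))D$. Multiplying along paths and averaging over $\mu^k$ gives
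$$q(\zeta)\le W(\zeta)\bar X(\zeta).\tag{9}$$

(a) By (9), a short record contributes $qX^\mu/\bar X\le WX^\mu$ to $\mathbb E_k\hat L_k(\mu)$. A long record contributes $WX^\mu$ if $Q\ge1$ and $0$ otherwise. Now sum (8) over $h$.

(b) By (9), $q$ vanishes wherever $\bar X$ does. Using (9) and (4),
$$\mathbb E_k\langle\pi^k,\hat L_k\rangle=\sum_{\text{short}}q+\mathbf 1\{Q\ge1\}\sum_{\text{long}}W\bar X\ \ge\ \sum_\zeta q(\zeta)-HT\,\mathbf 1\{Q<1\}.$$
If no step is broken, one record is produced at every step. Since $\ell^-\ge\ell-2\epsilon$,
$$\sum_\zeta q(\zeta)\ge\langle\pi^k,L_k\rangle-2\,\mathbb E_k\sum_h\epsilon_h-H\,\mathbb E_k\mathbf 1\{\text{some step is broken}\}.$$
Given $(s,a,b)$, a step is broken with probability
$$\sum_{s'}\frac P{P^+}(P^+-U-D)\le\sum_{s'}(P^+-P^-)\le2S\epsilon_h(s,a,b).$$
A union bound and the inequality $2+2SH\le4SH$ give (b).

(c) Let $\hat L'$ and $\hat L''$ be the two terms of $\hat L_k$. The first is a sum of at most $H$ terms. By Cauchy–Schwarz, $\ell^-\le1$, (9) and (4),
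$$\mathbb E_k\langle\pi^k,\hat L'^2\rangle\le H\sum_{\text{short}}q\,\frac{\sum_\mu\pi^k(\mu)(X^\mu)^2}{\bar X^2}\le H\sum_{\text{short}}W\max_\mu X^\mu\le H^2M.$$
The second vanishes if $Q<1$. Otherwise $\mathbb E_k\hat L''(\mu)^2\le H^2T^2K/Q$. Conclude with $\hat L_k^2\le2\hat L'^2+2\hat L''^2$. ∎

**Lemma A.3.** In classes $\mathsf F$ and $\mathsf{NC}$, with $U=0$ and $D=P^-$, condition (4) holds with $(M,T)=(e^\lambda,0)$ if $d=H$, and with $(M,T)=(0,1)$ if $d=0$.

*Proof.* If $d=0$, no record is short, and (8) gives $T=1$.

If $d=H$, no record is long. As $U=0$, only records with $J=\{1,\dots,h-1\}$ and $y_1=y(s_1)$ have positive weight. Let $P^\circ$ denote $P^2$ in $\mathsf F$ and $P^0$ in $\mathsf{NC}$. For all $s,a,b,y'$,
$$\sum_{s':\,y(s')=y'}D_t(s'|s,a,b)\le P^\circ_t(y'|y(s),b)+\varrho S_1 .$$
Summing out $s_h,\dots,s_2$ in this order gives, for every $\mu$,
$$X^\mu(\zeta)\le\prod_{t<h}\big(P_t^\circ(y_{t+1}|y_t,b_t)+\varrho S_1\big).$$
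Multiply by $W^\nu(\zeta)$ and sum over $b_h,y_h,\dots,y_2,b_1$. The result is at most $(1+\varrho S)^{h-1}\le e^\lambda$. ∎

### A.1 Other Supporting Lemmas

**Lemma A.4.** We have $\Pr(\tau<K)\le1/(HK)$. Moreover, the sum of $\epsilon_h(s_h,a_h,b_h)$ over all steps of all episodes is at most $3H\sqrt{SABK\iota}$.

*Proof.* Fix $(h,s,a,b)$, a visit count $1\le j\le K$, and either a next state or the loss. By the Azuma–Hoeffding inequality, the mean of the first $j$ observations deviates by more than $\sqrt{\iota/j}$ with probability at most $2e^{-2\iota}$. Unvisited triples satisfy the bounds because $\iota>1$. A union bound gives
$$\Pr(\tau<K)\le2N(S+1)Ke^{-2\iota}\le1/(HK).$$

At a given step, a triple visited $j$ times in total contributes $\sum_{i=0}^{j-1}\sqrt{\iota/(i\vee1)}\le3\sqrt{j\iota}$. The $SAB$ visit counts at that step sum to $K$, so the second claim follows from Cauchy–Schwarz. ∎

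**Lemma A.5.** Under conclusions (a) and (c) of Lemma A.2, the term (II) of Section 6.2 is at most $2\log|\Pi|/\eta+\eta Kv$.

*Proof.* For $x\ge0$ we have $1/(1+x)\le1-x+x^2$. The logarithm of the normalizing constant in step 6 is therefore at most $-\eta\langle\pi^k,\hat L_k\rangle+\eta^2\langle\pi^k,\hat L_k^2\rangle$.

The product of these constants over $k\le\tau$ equals $|\Pi|^{-1}\sum_\mu\prod_{k\le\tau}(1+\eta\hat L_k(\mu))^{-1}$. Keeping one term of this sum gives, for each $\mu$,
$$\eta\sum_{k\le\tau}\big(\langle\pi^k,\hat L_k\rangle-L_k(\mu)\big)\le\log|\Pi|+\log Y(\mu)+\eta^2\sum_{k\le\tau}\langle\pi^k,\hat L_k^2\rangle,$$
where $Y(\mu)=\prod_{k\le\tau}(1+\eta\hat L_k(\mu))e^{-\eta L_k(\mu)}$.

By (a), each factor of $Y(\mu)$ has conditional mean at most one, so $\mathbb EY(\mu)\le1$. Hence
$$\mathbb E\max_\mu\log Y(\mu)\le\log\sum_\mu\mathbb EY(\mu)\le\log|\Pi|.$$
Maximize the previous inequality over $\mu$, take expectations, and apply (c). ∎

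## Appendix B: Proofs for Section 5

**Lemma B.1.** In class $\mathsf C$, the functions (2) form a split. For every $d\ge0$, condition (4) holds with
$$M=S\sum_{0\le j<d}\frac{(2\lambda S)^j}{j!},\qquad T=\frac{(2\lambda)^d}{d!}.$$

*Proof.* Assume that the bounds are valid, and fix $h,s,a,s'$. For all opponent actions $b,b'$, we have $P^-(b)\le P(b)\le P(b')+2\varrho$. Hence $U\le P(b')$ for every $b'$. Thus $U+D=\max\{U,P^-\}$ lies between $P^-$ and $P$, which is (1). Also $U\ge P^-(b)-2\varrho$ for every $b$, so $D\le2\varrho$.

Consider a record with $|J|=j$. Since the view is the whole state, the record fixes both endpoints of each step in $J$. Each such step contributes a factor of at most $2\varrho$ to $X^\mu$. Each maximal run of other steps contributes one entry of a product of substochastic matrices, which is at most one. Therefore $X^\mu(\zeta)\le(2\varrho)^j$ for every $\mu$.

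At a given step $h$ there are at most $H^j/j!$ such sets $J$. For each of them there are at most $S^{2j+1}$ choices of the recorded states. For each such choice, $W^\nu$ sums to one over the recorded actions. Records with $|J|=j$ thus contribute at most $S(2\varrho S^2H)^j/j!$ to the first sum in (4). Summing over $j<d$ gives $M$.

In a long record, $J$ contains some set $J'$ of exactly $d$ steps. Fix $J'$ and sum $W^\nu X^\mu$ over the records at step $h$ with $J\supseteq J'$. A step in $J'$ then carries the kernel $\sum_b\nu D$, whose rows sum to at most $2\varrho S$. Every other step carries $\sum_b\nu(U+D)$, whose rows sum to at most one. The total is at most $(2\varrho S)^d$. There are at most $H^d/d!$ choices of $J'$, which gives $T$. ∎
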